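\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Mn}{\mathcal M_n}
\newcommand{\Qn}{\mathcal Q_n}
\newcommand{\xbar}{\overline X_n}
\newcommand{\trhat}{\widehat{\tr\Omega_n}}
\newcommand{\sH}{\mathsf H}
\newcommand{\sJ}{\mathsf J}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\later}{\pf Given in the Appendix.\qed\medskip}

\title{Mean vector testing for dependent observations with arbitrary dimension and autocovariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

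\begin{document}
\maketitle

\begin{abstract}
The test of Ayyala, Park and Roy for the mean of an $M$-dependent Gaussian series rests on a central limit theorem that requires $p=O(n)$, $M=O(n^{1/8})$ and a trace condition on the autocovariances. We determine the distribution of their statistic without these three conditions. For every dimension, mean and autocovariance structure, it lies within $C\sqrt{(M+1)/n}$ in total variation of a Gaussian quadratic form plus an independent normal variable, and this rate is sharp. For $M=o(n)$ we obtain a necessary and sufficient condition for asymptotic normality, which also holds for non-Gaussian innovations. We then reduce the series exactly to independent vectors whose covariance is proportional to that of the sample mean. This gives a test whose power function is uniformly close to that of the norm test with known covariance. In growing dimension such a test exists if and only if $M=o(n)$. For separable linear processes whose coefficients have tail sums $O(k^{-\gamma})$, one exists if and only if $p=o(n^{2\gamma})$.
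\end{abstract}

\noindent\textit{MSC:} Primary 62H15; secondary 62M10, 60F05.\\
\textit{Keywords:} High dimension, $M$-dependence, Berry--Esseen bound, randomization test, mean vector testing.

\section{Introduction}

Brain images, gene expression time courses and panels of asset returns record many variables at comparatively few time points. Successive records are correlated. The variables are also correlated with each other, often strongly, because they respond to common factors. A test for the mean of such data should therefore assume as little as possible about either kind of dependence.

Suppose that $X_1,\dots,X_n$ are consecutive observations of a stationary series in $\mathbb R^p$ with mean $\mu$. We consider
\begin{equation}\label{hyp}
H_0:\mu=0\qquad\text{versus}\qquad H_A:\mu\ne0,
\end{equation}
and, for two independent series,
\begin{equation}\label{hyp2}
H_0:\mu^{(1)}=\mu^{(2)}\qquad\text{versus}\qquad H_A:\mu^{(1)}\ne\mu^{(2)}.
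\end{equation}

For independent observations, Bai and Saranadasa \cite{BS} and Chen and Qin \cite{CQ} removed the bias of $\|\xbar\|^2$ and proved asymptotic normality when no eigenvalue of the covariance matrix dominates. Without that restriction the approximating law is a weighted sum of chi-square variables \cite{XZW,WX2}. Wang and Xu \cite{WX1,WX2} showed that sign randomization gives a valid critical value in this generality.

Ayyala, Park and Roy \cite{APR} extended the statistic of \cite{BS} to $M$-dependent stationary Gaussian series. Write $\Gamma(h)=\Cov(X_t,X_{t+h})$ and $\Omega_n=n\Cov(\xbar)$. Their main theorem, in the form proved by Cho et al.\ \cite{Cho}, states that their statistic is asymptotically normal under $H_0$ if $p\to\infty$ and
\begin{equation}\label{old}
p=O(n),\quad M=O(n^{1/8}),\quad
\max_{a,b,c,d}\big|\tr\{\Gamma(a)\Gamma(b)\Gamma(c)\Gamma(d)\}\big|=o\Big\{\frac{\tr^2(\Omega_n^2)}{(M+1)^4}\Big\}.
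\end{equation}

Later work has enlarged the class of processes. Wang and Shao \cite{WS} self-normalized a trimmed U-statistic for nonlinear causal processes. Zhang, Chen and Qiu \cite{ZCQ} proved normality of a band-excluded U-statistic under $\beta$-mixing and a linear innovation model. Hu, Wang and Feng \cite{HWF} treated separable linear processes with coefficients $o(h^{-5})$, a bounded spectrum and $p=O(n)$. Zhang \cite{Zh} allowed non-stationary series with a bounded spectrum. Wang, Huang and Feng \cite{WHF} projected out dynamic factors and tested the mean of the remaining white noise. All of these papers impose conditions under which the quadratic statistic is asymptotically normal. To our knowledge, neither its behavior under an unrestricted autocovariance structure nor the true limits on $M$ and $p$ have been determined.

In this paper we answer these questions for the model and statistic of \cite{APR}. Theorem \ref{main} approximates the law of the statistic with an error that depends only on $(M+1)/n$. Corollary \ref{nasc} replaces \eqref{old} by $M=o(n)$ and one condition that is both necessary and sufficient. Theorem \ref{test} gives a test that needs no condition on $p$ or on the autocovariances and that also applies to nonlinear processes. Theorem \ref{lower} shows that no test can achieve the same when $M$ is proportional to $n$.

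Section \ref{sec:one} introduces the model and the statistic. Section \ref{sec:asy} contains the main results and Section \ref{sec:two} their two sample versions. Section \ref{sec:ex} gives examples and treats processes that are not $M$-dependent. The proofs are collected in the Appendix.

\section{One Sample Case}\label{sec:one}

Consider the factor model
\begin{equation}\label{model}
X_t=\mu+\sum_{h=0}^MA_h\eps_{t-h},
\end{equation}
where $A_0,\dots,A_M$ are arbitrary $p\times q$ matrices, not all zero. The coordinates of all the $\eps_t$ are independent, with mean zero, variance one and fourth moments at most $\nu$, where $\nu\ge3$ is fixed. By the Wold decomposition, every non-constant $M$-dependent stationary Gaussian series has this form with Gaussian $\eps_t$. Everything except $\nu$ may vary with $n$. We put
\[
m=M+1,\qquad\rho=\frac mn,\qquad\Omega=\sum_{h}\Gamma(h),\qquad\Omega_n=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\Gamma(h).
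\]
The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The letter $C$ denotes an absolute constant and $C_\nu$ a constant depending only on $\nu$.

Let $\widehat\Gamma(h)=n^{-1}\sum_{t=1}^{n-h}(X_t-\xbar)(X_{t+h}-\xbar)'$. The statistic of \cite{APR} is
\begin{equation}\label{stat}
\Mn=\|\xbar\|^2-\frac1n\trhat,\qquad\trhat=\sum_{|h|\le M}\beta_h\tr\widehat\Gamma(|h|),
\end{equation}
where the constants $\beta_h=\beta_{-h}$ make $\trhat$ unbiased for $\tr\Omega_n$ throughout the model. We assume $n\ge12m$, in which case these constants exist and are unique (Lemma \ref{est}).

The fluctuation of $\trhat$ is treated as a remainder in \cite{APR,Cho}. In general it can be the leading term. Its size turns out to be governed by the moving sums of the autocovariances:
\begin{equation}\label{kappa}
\Lambda_k=\sum_{|h|\le M}\Gamma(k+h),\qquad\kappa_n^2=\frac1n\sum_{|k|\le2M}\|\Lambda_k\|_F^2,\qquad\sigma_n^2=\tr(\Omega_n^2)+\kappa_n^2.
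\end{equation}
If $h$ is the largest lag with $\Gamma(h)\ne0$, then $\Lambda_{h+M}=\Gamma(h)$, so $\kappa_n>0$. With independent $G\sim N_p(0,\Omega_n)$ and $Z\sim N(0,1)$, define
\[
\Qn(\mu)=\|\sqrt n\mu+G\|^2-\tr\Omega_n+\sqrt2\,\kappa_nZ.
\]

\section{Asymptotic properties of the test statistic}\label{sec:asy}

We write $d_{TV}$ and $d_K$ for the total variation and Kolmogorov distances between the laws of their arguments.

\begin{theorem}\label{main}
In model \eqref{model}, the following hold for all $p$, all $A_0,\dots,A_M$ and all $n\ge12m$.

(a) If the innovations are Gaussian, then for every $\mu$,
\[
d_{TV}\Big\{\big(\sqrt n(\xbar-\mu),\ \trhat\big),\ \big(G,\ \tr\Omega_n+\sqrt2\,\kappa_nZ\big)\Big\}\le C\sqrt{\frac{M+1}n}.
\]
In particular, $d_{TV}\{n\Mn,\Qn(\mu)\}\le C\sqrt\rho$.

(b) For general innovations, $d_K\{n\Mn,\Qn(0)\}\le C_\nu\,\rho^{1/28}$ under $H_0$.
\end{theorem}
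\later

The proof does not cut the series into blocks. As a quadratic form in the innovations, $\trhat$ has a matrix that is close to a banded block Toeplitz matrix. The main point is that the errors caused by centering, by the bias correction and by the two ends of the sample are all at most $C\sqrt\rho\,\kappa_n$. This remains true whatever cancellations occur among the $\Gamma(h)$. Stein's method, used conditionally as in Pimentel \cite{Pim} and Tudor \cite{Tud}, then gives normality of $\trhat$ and its independence from $\xbar$ in one step.

\begin{proposition}\label{var}
In model \eqref{model} under $H_0$, $\ |n^2\Var(\Mn)-2\sigma_n^2|\le C_\nu\sqrt\rho\,\sigma_n^2$.
\end{proposition}
\later

\begin{corollary}\label{nasc}
In model \eqref{model} under $H_0$, suppose only that $M=o(n)$. Then
\[
\frac{\Mn}{\sqrt{\Var(\Mn)}}\xrightarrow{\mathcal D}N(0,1)
\qquad\text{if and only if}\qquad
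\frac{\lambda_{\max}^2(\Omega_n)}{\tr(\Omega_n^2)+\kappa_n^2}\to0.
\]
\end{corollary}

\pf By Theorem \ref{main}(b) and Proposition \ref{var}, we may replace the statistic by
\[
\frac{\Qn(0)}{\sqrt2\sigma_n}=\frac{\sum_j\lambda_j(Z_j^2-1)+\sqrt2\kappa_nZ}{\sqrt2\sigma_n},
\]
where the $\lambda_j$ are the eigenvalues of $\Omega_n$ and $Z,Z_1,\dots,Z_p$ are independent $N(0,1)$. This variable has variance one, a bounded sixth moment and fourth cumulant $12\sum_j\lambda_j^4/\sigma_n^4$. A normal limit forces this cumulant, and hence $\lambda_{\max}/\sigma_n$, to tend to zero. Conversely, $\sum_j\lambda_j^4\le\lambda_{\max}^2\sigma_n^2$, so Lyapunov's theorem applies once $Z$ is split into many small independent summands.\qed\medskip

The trace condition in \eqref{old} implies $\tr(\Omega_n^4)=o\{\tr^2(\Omega_n^2)\}$. Thus Corollary \ref{nasc} contains the theorem of \cite{APR,Cho}. The next result shows that the rate in Theorem \ref{main}(a) cannot be improved, even in the weaker distance $d_K$.

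\begin{proposition}\label{sharp}
There is an absolute constant $c>0$ such that, if $3\le M\le cn$, the scalar Gaussian series $X_t=\eps_t-\eps_{t-M}$ satisfies $d_K\{n\Mn,\Qn(0)\}\ge c\sqrt\rho$.
\end{proposition}
\later

\noindent\textbf{Rejection rule and asymptotic power}\medskip

By Corollary \ref{nasc}, a normal critical value is not always valid. We therefore construct a rule that needs neither a normal limit nor a variance estimate. Fix $\alpha\in(0,1)$. For $\Sigma\ne0$ and $G_\Sigma\sim N_p(0,\Sigma)$, let $q_\alpha(\Sigma)$ be the upper $\alpha$-quantile of $\|G_\Sigma\|^2$, and put
\[
\pi(\mu,\Sigma)=P\{\|\mu+G_\Sigma\|^2>q_\alpha(\Sigma)\}.
\]
For Gaussian data, $\pi(\mu,\Omega_n/n)$ is the power of the \emph{oracle} test, which knows $\Omega_n$ and rejects for large $\|\xbar\|$. We say that tests $\psi_n$ \emph{match the oracle} on a class of processes if $E\psi_n-\pi(\mu,\Omega_n/n)\to0$ uniformly over the class. Taking $\mu=0$ shows that their size then tends to $\alpha$ uniformly.

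The factor model is no longer needed. Say that a random vector $V$ has \emph{kurtosis at most $\nu$} if
\[
E\{a'(V-EV)\}^4\le\nu\{\Var(a'V)\}^2\quad\text{for all }a.
\]
Since $\nu\ge3$, this property is preserved by affine maps and by stacking independent vectors. Let $\mathcal D(M,\nu)$ be the class of $M$-dependent, covariance stationary series of any dimension and mean, with $\Gamma(0)\ne0$, for which the stacked sample has kurtosis at most $\nu$. It contains model \eqref{model}. On this class $\Omega_n\neq0$, because the Fej\'er kernel is positive almost everywhere.

Choose an integer $K\ge2$ with $8K^2m\le n$ and let $L=\lfloor n/(Km)\rfloor-1$. Define the weights
\[
w_i=\min\Big\{1,\ \frac ir,\ \frac{L+1-i}r\Big\},\qquad0\le i\le L+1,
\]
where $r$ is the smallest real number in $[1,2K]$ such that
\begin{equation}\label{ramp}
\frac n2\sum_{i=0}^L(w_{i+1}-w_i)^2=m\sum_{i=1}^Lw_i^2.
\end{equation}
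These weights depend only on $n$, $M$ and $K$. With $S_i=X_{(i-1)m+1}+\dots+X_{im}$, set
\begin{equation}\label{Y}
Y_j=\frac{\sum_{i=1}^Lw_iS_{(j-1)(L+1)+i}}{m\sum_iw_i}\quad(1\le j\le K),\qquad N=\frac{Km(\sum_iw_i)^2}{\sum_iw_i^2}.
\end{equation}

\begin{proposition}\label{reduce}
Equation \eqref{ramp} has a solution in $[1,2K]$. For every series in $\mathcal D(M,\nu)$, the vectors $Y_1,\dots,Y_K$ are independent, and
\[
EY_j=\mu,\qquad\Cov(Y_j)=\frac KN\,\Omega_n,\qquad(1-4K^2\rho)n\le N\le n.
\]
\end{proposition}
\later

The covariance identity is exact. Ordinary means over blocks of length $b$ have covariance $\Omega_b/b$, and $\Omega_b$ can be larger than $\Omega_n$ by the factor $n/b$. We reject $H_0$ when
\begin{equation}\label{rule}
\widehat p=2^{-K}\,\#\Big\{\xi\in\{-1,1\}^K:\ \Big\|\sum_j\xi_jY_j\Big\|\ge\Big\|\sum_jY_j\Big\|\Big\}\le\alpha.
\end{equation}
Inference from nearly independent block estimates is familiar from \cite{IM,CRS}, and tapered blocks from \cite{PP}. For independent data, \eqref{rule} is the test of \cite{WX1}. The new ingredient is the tuning equation \eqref{ramp}.

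\begin{theorem}\label{test}
(a) For $M$-dependent stationary Gaussian series, the test \eqref{rule} has level at most $\alpha$ for every $n$ and $p$.

(b) Let $M=o(n)$, and let $K\to\infty$ with $K^2\rho\to0$. Then the test matches the oracle on $\mathcal D(M,\nu)$:
\[
\sup_{\mathcal D(M,\nu)}\big|P(\widehat p\le\alpha)-\pi(\mu,\Omega_n/n)\big|\to0.
\]
If in addition $\lambda_{\max}^2(\Omega_n)=o\{\tr(\Omega_n^2)\}$, then, uniformly in $\mu$,
\begin{equation}\label{power}
P(\widehat p\le\alpha)-\Phi\Big(-z_\alpha+\frac{n\|\mu\|^2}{\sqrt{2\tr(\Omega_n^2)}}\Big)\to0.
\end{equation}
\end{theorem}
\later

Here $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The limit in \eqref{power} is the power function obtained in \cite{APR,Cho} under \eqref{old} and a local condition on $\mu$. The next theorem shows that it is out of reach for every test when $M$ is of order $n$. The device of imitating a random mean by serial correlation was used for change point detection by Liu, Gao and Samworth \cite{LGS}.

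\begin{theorem}\label{lower}
Let $p\to\infty$, $M<n$ and $M/n\to c\in[0,1]$. Fix $d>0$ and put $\theta=d\sqrt{2/p}$. Suppose that tests $\psi_n$ satisfy $\limsup E\psi_n\le\alpha$ under the null model
\begin{equation}\label{hard}
X_t=\eps_t+\frac\theta n\sum_{h=1}^M\eps_{t-h},\qquad\eps_t\ \text{i.i.d. }N_p(0,I).
\end{equation}
Then there are $\mu_n$ with $n\|\mu_n\|^2/\sqrt{2p}\to d$ such that, for i.i.d.\ $N_p(\mu_n,I)$ observations,
\[
\limsup E\psi_n\le\Phi\{-z_\alpha+(1-c)d\}.
\]
\end{theorem}
\later

The oracle power at these alternatives tends to $\Phi(-z_\alpha+d)$. If $M\ge cn$ along a subsequence, with $0<c<1$, we may apply the theorem with $\lfloor cn\rfloor$ in place of $M$. Together with Theorem \ref{test}, this proves the following.

\begin{corollary}\label{iff}
For any sequence of dimensions $p\to\infty$, the oracle can be matched on the class of $M$-dependent stationary Gaussian series if and only if $M=o(n)$.
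\end{corollary}

\section{Two Sample Case}\label{sec:two}

Consider \eqref{hyp2} for two independent series with lengths $n_k$ and orders $M_k$, $k=1,2$. Let $\rho_k$, $\Omega^{(k)}_{n_k}$ and $\kappa_{(k)}$ be the quantities of Section \ref{sec:one} for the $k$th series, and put
\[
\delta=\mu^{(1)}-\mu^{(2)},\qquad\Psi=\Omega^{(1)}_{n_1}/n_1+\Omega^{(2)}_{n_2}/n_2.
\]
The two sample statistic of \cite{APR} is
$\mathcal M=\|\overline X^{(1)}-\overline X^{(2)}\|^2-\sum_kn_k^{-1}\widehat{\tr\Omega^{(k)}_{n_k}}$.
For the randomization test, form \eqref{Y} in each sample with a common $K$ and apply \eqref{rule} to $Y_j=Y_j^{(1)}-Y_j^{(2)}$. No relation between the two lengths or the two autocovariance structures is needed.

\begin{theorem}
(a) For Gaussian series, the randomization test has level at most $\alpha$, and
\[
d_{TV}\Big\{\mathcal M,\ \|\delta+G_\Psi\|^2-\tr\Psi+\Big(2\sum_k\kappa_{(k)}^2/n_k^2\Big)^{1/2}Z\Big\}\le C(\sqrt{\rho_1}+\sqrt{\rho_2}),
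\]
where $Z$ is independent of $G_\Psi$.

(b) If $K\to\infty$ and $K^2(\rho_1+\rho_2)\to0$, then $P(\widehat p\le\alpha)-\pi(\delta,\Psi)\to0$ uniformly over pairs of series in $\mathcal D(M_1,\nu)$ and $\mathcal D(M_2,\nu)$.
\end{theorem}

\pf In the Gaussian case the $Y_j$ are independent and symmetric under $H_0$, which gives the level. The bound follows from Theorem \ref{main}(a), since $d_{TV}$ is subadditive over products. For (b), Proposition \ref{reduce} gives $\Cov(Y_j)=K\Sigma$ with $0\preceq\Sigma-\Psi\preceq4K^2(\rho_1+\rho_2)\Sigma$. Lemma \ref{flip} applies with $\Sigma^*=\Psi$.\qed

\section{Examples and Effect of Misspecification}\label{sec:ex}

\subsection{Two examples}

Let $X_t=\mu+\eps_t-\eps_{t-1}$ with $\eps_t\sim N_p(0,I)$. Then $\tr(\Omega_n^2)=4p/n^2$ and $\kappa_n^2=4p/n$. The usual formula $2n^{-2}\tr(\Omega_n^2)$ understates the null variance of $\Mn$ by a factor of order $n$, and $\Mn$ is asymptotically normal even for $p=1$. By Theorem \ref{main}(a), rejecting for large $\Mn$ with the exact critical value has power tending to $\alpha$ when $\|\mu\|^2=o(p^{1/2}n^{-3/2})$. The test \eqref{rule} is consistent as soon as $\|\mu\|^2/(p^{1/2}n^{-2})\to\infty$.

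Next, let all $p$ coordinates equal one scalar Gaussian series $\sum_{h=0}^M\eps_{t-h}$, with $M\to\infty$ and $M=o(n)$. The traces in \eqref{old} are at most $p^4m^4$, whereas $\tr^2(\Omega_n^2)\sim p^4m^8$. Also $\Omega_n$ has rank one and $\kappa_n^2\le4\rho p^2m^4$. By Theorem \ref{main}, the standardized statistic converges to $(\chi_1^2-1)/\sqrt2$. Hence the factor $(M+1)^{-4}$ in \eqref{old}, which appears in \cite{Cho} but not in the 2014 preprint of \cite{APR}, cannot simply be omitted.

\subsection{Effect of misspecification}

The classes $\mathcal D(M,\nu)$ increase with $M$. By Theorem \ref{test}, overstating the order therefore costs nothing asymptotically, provided that the value used is $o(n)$. We now let the true order be infinite, so that $M$ is only a tuning constant. Consider
\begin{equation}\label{inf}
X_t=\mu+\sum_{h\ge0}A_h\eps_{t-h},\qquad u_h=\|A_hA_h'\|_F^{1/2},\qquad\sum_hu_h<\infty,
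\end{equation}
with innovations as in \eqref{model}, and let
\[
\Delta_M=\sum_{h>M}|\tr\Gamma(h)|+\Big(\sum_{h\ge0}u_h\Big)\Big(\sum_{h>M}u_h\Big).
\]

\begin{theorem}\label{missp}
Let $M=o(n)$, $K\to\infty$ and $K^2\rho\to0$.

(a) In model \eqref{inf}, suppose $\Delta_M=o(\|\Omega_n\|_F)$. Then $P(\widehat p\le\alpha)-\pi(\mu,\Omega_n/n)\to0$ uniformly in $\mu$. Moreover, $d_K\{n\Mn,\Qn(0)\}\to0$ under $H_0$, where $\kappa_n$ is computed from $A_0,\dots,A_M$.

(b) Let the series be strictly stationary, with kurtosis of the stacked sample at most $\nu$ and $\Cov(Y_1)\ne0$. If its $\beta$-mixing coefficients satisfy $K\beta_{\rm mix}(m)\to0$, then $P(\widehat p\le\alpha)-\pi\{\mu,\Cov(Y_1)/K\}\to0$. In particular, the size tends to $\alpha$.
\end{theorem}
\later

Part (a) yields the exact range of admissible dimensions. Fix $\gamma>0$ and $b_*\ge2$. Let $\mathcal L_\gamma$ be the class of $p$-dimensional series \eqref{inf} with $A_h=b_hA$, where $A\ne0$ is any matrix and the scalars $b_h$ satisfy
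\[
\Big|\sum_hb_h\Big|\ge1/b_*,\qquad\sum_{h\ge k}|b_h|\le b_*(k+1)^{-\gamma}\quad(k\ge0).
\]

\begin{corollary}\label{dim}
The oracle can be matched on $\mathcal L_\gamma$ if and only if $p=o(n^{2\gamma})$.
\end{corollary}

\pf On $\mathcal L_\gamma$ we have $\Omega_n=\{(\sum b_h)^2+o(1)\}AA'$ uniformly. Since $\tr(AA')\le\sqrt p\,\|AA'\|_F$, it follows that $\Delta_M/\|\Omega_n\|_F=O(\sqrt p\,M^{-\gamma})$. If $p=o(n^{2\gamma})$, Theorem \ref{missp}(a) applies with $M=\lceil n^{1/2}p^{1/(4\gamma)}\rceil$.

Otherwise $p\ge c_1n^{2\gamma}$ along a subsequence, for some $c_1>0$. Take $d=1$ and $M=\lfloor cn\rfloor$, with $c>0$ so small that $\theta\le(M+1)^{-\gamma}$ for large $n$ in the subsequence. Then \eqref{hard} belongs to $\mathcal L_\gamma$, as do i.i.d.\ $N_p(\mu,I)$ observations. By Theorem \ref{lower}, no test matches the oracle.\qed\medskip

For the coefficients $b_h=o(h^{-5})$ of \cite{HWF} one may take $\gamma=4$. Their requirement $p=O(n)$ then becomes $p=o(n^8)$, and no bound on the spectrum is needed.

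\section{Conclusion}

When $M=o(n)$, the null law of the statistic of \cite{APR} is determined asymptotically by the spectrum of $\Omega_n$ and the single number $\kappa_n$, in every dimension. In the same range a randomization test matches the oracle, and this range cannot be enlarged. We do not claim that the exponent $1/28$ for non-Gaussian innovations is optimal. We have not studied the variance estimator of \cite{APR} outside \eqref{old}, since our test does not use it, nor the non-stationary models of \cite{Zh}. No simulations were carried out, and the best choice of $K$ in small samples remains to be investigated.

\appendix
\section{Appendix}

We write $\kappa=\kappa_n$ and $\sigma=\sigma_n$. In model \eqref{model} we set $A_h=0$ for $h\notin\{0,\dots,M\}$ and let $\eps$ stack $\eps_{1-M},\dots,\eps_n$. Two standard facts are used repeatedly. First, for a symmetric matrix $B$, with $i$ running over the scalar coordinates,
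\begin{equation}\label{qf}
\Var(\eps'B\eps)=2\|B\|_F^2+\sum_i(E\eps_{(i)}^4-3)B_{ii}^2\le\nu\|B\|_F^2.
\end{equation}
Second, by Carbery and Wright \cite{CW}, a polynomial $Q$ of degree at most two in Gaussian variables, with $\Var(Q)\ge1$, satisfies
\begin{equation}\label{cw}
\sup_xP(|Q-x|\le\eta)\le C\sqrt\eta\qquad(\eta>0).
\end{equation}

For a symmetric $n\times n$ matrix $W$, define the symmetric block matrix $\sH(W)$ by
\[
\sH(W)_{ab}=\sum_{t,s}W_{ts}A_{t-a}'A_{s-b},\qquad\text{so that}\qquad\sum_{t,s}W_{ts}(X_t-\mu)'(X_s-\mu)=\eps'\sH(W)\eps.
\]
Extend $W$ by zero to $\mathbb Z^2$, and let $v_t(W)=\sum_{s\in\mathbb Z}|W_{t,s+1}-W_{ts}|$ be the variation of its $t$th row. The first lemma uses summation by parts, in the spirit of the Beveridge--Nelson decomposition \cite{PS}.

\begin{lemma}\label{basic}
(i) $\sqrt\rho\,\|\Omega\|_F\le\sqrt2\,\kappa$ and $\|\Omega_n-\Omega\|_F\le\sqrt{2\rho}\,\kappa$.

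(ii) $\|\sH(W)\|_F\le\|W\|_F\|\Omega\|_F+\kappa\{n\sum_tv_t(W)^2\}^{1/2}$.
\end{lemma}

\pf For $0\le k\le2M$ we have $\Lambda_k+\Lambda_{k-2M-1}=\Omega$. Summing squared norms gives $(2M+1)\|\Omega\|_F^2\le2n\kappa^2$. Also
\[
n(\Omega-\Omega_n)=\sum_h|h|\Gamma(h)=\sum_{M<|k|\le2M}\Lambda_k,
\]
and the Cauchy--Schwarz inequality completes (i).

For (ii), let $\Sigma_X$ be the covariance matrix of the stacked sample and put $B=(W\otimes I_p)\Sigma_X$. Then $\|\sH(W)\|_F^2=\tr(B^2)\le\|B\|_F^2$. Define $R(a)=\sum_{h\ge a}\Gamma(h)-\Omega\,1\{a\le0\}$. This equals $\Lambda_{a+M}$ for $a\ge1$ and $-\Lambda_{a-M-1}$ for $a\le0$, so $\sum_a\|R(a)\|_F^2\le n\kappa^2$. Since $\Gamma(a)=\Omega\,1\{a=0\}+R(a)-R(a+1)$, the $(t,k)$ block of $B$ is
\[
\sum_sW_{ts}\Gamma(k-s)=W_{tk}\Omega+\sum_s(W_{ts}-W_{t,s+1})R(k-s).
\]
As a sequence in $k$, the last sum has $\ell^2$ norm at most $v_t(W)\sqrt n\,\kappa$. The triangle inequality gives (ii).\qed\medskip

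Let $T$ be the $n\times n$ matrix with entries $T_{ts}=n^{-1}1\{|t-s|\le M\}$.

\begin{lemma}\label{est}
If $\rho\le1/12$, the constants in \eqref{stat} exist and are unique. Moreover, $\trhat=\eps'\sH(T+D)\eps$, where $\max|D_{ts}|\le C\rho/n$ and $\|\sH(D)\|_F\le C\sqrt\rho\,\kappa$. For $0\le h\le M$, the entries on the $h$th diagonal of $T+D$ sum to $1-h/n$.
\end{lemma}

\pf For any symmetric sequence $\beta$ supported on $|h|\le M$, put
\[
r_t=\frac1n\sum_{s=1}^n\beta_{t-s},\qquad\bar r_h=\frac1{n-h}\sum_{t=1}^{n-h}r_t.
\]
Expanding the centering shows that $\sum_h\beta_h\tr\widehat\Gamma(|h|)=\eps'\sH(W)\eps$ with
\[
W_{ts}=n^{-1}(\beta_{t-s}-r_t-r_s+\bar r_0).
\]
Its mean is $\sum W_{ts}\tr\Gamma(s-t)$. The vectors $(\tr\Gamma(h))_{0\le h\le M}$ span $\mathbb R^m$ as the model varies. Hence unbiasedness means that the $h$th diagonal of $W$ sums to $1-h/n$ for $0\le h\le M$. Because $r_t=r_{n+1-t}$, this is equivalent to
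\[
\beta_h=1+2\bar r_h-\bar r_0,\qquad0\le h\le M.
\]
Now $|r_t|\le2\rho\|\beta\|_\infty$, so the right side is a contraction in the maximum norm, with constant $6\rho\le1/2$. There is therefore a unique solution, and it satisfies $\|\beta\|_\infty\le2$, $|r_t|\le4\rho$ and $|\beta_h-1|\le12\rho$.

For $0\le h<M$ we have $|\beta_{h+1}-\beta_h|=2|\bar r_{h+1}-\bar r_h|\le16\rho/(n-h)$. Also $r_{s+1}-r_s=(\beta_s-\beta_{s-n})/n$, so $\sum_{s=1}^{n-1}|r_{s+1}-r_s|\le4\rho$. Thus $D=W-T$ satisfies $|D_{ts}|\le C\rho/n$ and $v_t(D)\le C\rho/n$. By Lemma \ref{basic},
\[
\|\sH(D)\|_F\le C\rho(\|\Omega\|_F+\kappa)\le C\sqrt\rho\,\kappa.\tag*{\qed}
\]

Put $\sH=\sH(T+D)$ and $\sJ=\sH(n^{-1}\one\one')$. Under $H_0$ we then have $n\Mn=\eps'(\sJ-\sH)\eps$. Let $\mathcal I=\{M+1,\dots,n-2M\}$. Let $\Pi$ be the orthogonal projection that replaces the vectors $\eps_a$, $a\in\mathcal I$, by their average and leaves the others unchanged. Finally, define
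\[
\widetilde\Lambda_k=\sum_{|h|\le M}\sum_jA_j'A_{j+h+k},\qquad\sH^\circ_{ab}=n^{-1}\widetilde\Lambda_{a-b}\,1\{a\in\mathcal I\}.
\]

\begin{lemma}\label{struct}
(i) Each of $\|\sH-\sH^\circ\|_F$, $\big|\|\sH\|_F-\kappa\big|$, $\|\sH^\circ\|_{op}$, $\|\sH\|_{op}$ and $\|\Pi\sH\|_F$ is at most $C\sqrt\rho\,\kappa$.

(ii) $\xbar$ is a function of $\Pi\eps$. Moreover, $\sJ=\sJ\Pi$ and $\|\sJ\|_F=\|\Omega_n\|_F$.

(iii) The diagonal blocks of $\sJ-\sH(T)$ vanish, and each of its block rows has squared Frobenius norm at most $C\sqrt\rho\,\sigma^2$.
\end{lemma}

\pf Let $A(\omega)=\sum_jA_je^{ij\omega}$ and $d_M(\omega)=\sum_{|h|\le M}e^{ih\omega}$. Then
\[
\sum_k\widetilde\Lambda_ke^{ik\omega}=d_M(\omega)A(\omega)^*A(\omega),\qquad\sum_k\Lambda_ke^{-ik\omega}=d_M(\omega)A(\omega)A(\omega)^*.
\]
These two matrices have the same Frobenius norm, so Parseval's identity gives $\sum_k\|\widetilde\Lambda_k\|_F^2=n\kappa^2$. Also $\widetilde\Lambda_k=0$ for $|k|>2M$. By the Cauchy--Schwarz inequality,
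\begin{gather*}
\|\sH^\circ\|_F^2=(1-3M/n)\kappa^2,\qquad
\|\sH^\circ\|_{op}\le\frac1n\sum_k\|\widetilde\Lambda_k\|_F\le2\sqrt\rho\,\kappa,\\
\|\Pi\sH^\circ\|_F^2=\frac1{|\mathcal I|}\sum_b\Big\|\sum_{a\in\mathcal I}\sH^\circ_{ab}\Big\|_F^2\le\frac{4M+1}{|\mathcal I|}\|\sH^\circ\|_F^2\le4\rho\kappa^2.
\end{gather*}

For $a\in\mathcal I$, the $a$th block rows of $\sH(T)$ and $\sH^\circ$ coincide, because $a\le t\le a+M$ and $|t-s|\le M$ imply $1\le t,s\le n$. The other block rows of $\sH(T)$ involve only entries $T_{ts}$ with $t$ and $s$ among the first or last $3M$ indices. They are therefore block rows of $\sH(T^\partial)$, where $T^\partial$ retains only those entries. The matrix $T^\partial$ has at most $6M$ nonzero rows, each $1/n$ times the indicator of an interval of length at most $2M+1$. By Lemma \ref{basic},
\begin{equation}\label{bdry}
\|\sH(T)-\sH^\circ\|_F\le\|\sH(T^\partial)\|_F\le4\rho\|\Omega\|_F+5\sqrt\rho\,\kappa\le C\sqrt\rho\,\kappa.
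\end{equation}
Together with Lemma \ref{est}, these bounds prove (i).

Write $\sqrt n(\xbar-\mu)=\sum_aB_a\eps_a$. Then $\sJ_{ab}=B_a'B_b$ and $\sum_aB_aB_a'=\Omega_n$. For $a\in\mathcal I$, the matrix $B_a=n^{-1/2}\sum_hA_h$ does not depend on $a$. This proves (ii).

The matrix $\sJ-\sH(T)$ corresponds to the weights $n^{-1}1\{|t-s|>M\}$. Observations that far apart share no innovation, so its diagonal blocks vanish. The $a$th block row of $\sJ$ has squared norm $\tr(B_aB_a'\Omega_n)\le\|B_aB_a'\|_F\,\sigma$. Here $B_aB_a'=\Omega/n$ for $a\in\mathcal I$, and $0\preceq B_aB_a'\preceq\Omega_n-(1-3M/n)\Omega$ otherwise. In both cases $\|B_aB_a'\|_F\le C\sqrt\rho\,\kappa$, by Lemma \ref{basic}(i). Each block row of $\sH^\circ$ has squared norm at most $\kappa^2/n$. By \eqref{bdry}, each block row of $\sH(T)$ has squared norm at most $C\rho\kappa^2$. This proves (iii).\qed\medskip

The next lemma is a vector form of the Lindeberg principle for multilinear polynomials; compare \cite{Rot,MOO,WX2}.

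\begin{lemma}\label{lind}
Let $Z_1,\dots,Z_k$ be independent centered vectors with kurtosis at most $\nu$. Let $G_1,\dots,G_k$ be independent centered Gaussian vectors with the same covariances. Let $f(z)=\sum_jc_j'z_j+\sum_{i<j}z_i'B_{ij}z_j$, and let $\tau_j$ be the variance of the sum of those terms of $f(Z)$ that involve $Z_j$. Then, for every bounded $g$ with three bounded continuous derivatives,
\[
|Eg(f(Z))-Eg(f(G))|\le C_\nu\|g'''\|_\infty\sum_j\tau_j^{3/2}.
\]
\end{lemma}

\pf Replace the $Z_j$ by the $G_j$ one at a time. At step $j$, write $f=f_0+z_j'V$, where $f_0$ and $V$ depend only on the other vectors and $V$ is affine in them. Put $\Sigma_j=\Cov(Z_j)$. Each coordinate $\ell$ of $\Sigma_j^{1/2}V$ satisfies $E\ell^4\le8\nu(E\ell^2)^2$, and $E\|\Sigma_j^{1/2}V\|^2=\tau_j$. By conditioning and Minkowski's inequality,
\[
E(Z_j'V)^4\le\nu E\|\Sigma_j^{1/2}V\|^4\le8\nu^2\tau_j^2,
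\]
and the same bound holds for $G_j$. Expand $g$ about $f_0$. The terms up to second order have equal expectations for $Z_j$ and $G_j$, and the remainders have expectations at most $C_\nu\|g'''\|_\infty\tau_j^{3/2}$.\qed

\subsection{Proof of Theorem \ref{main}}

(a) Rescale so that $\kappa=1$, and put $F=(\eps'\sH\eps-\tr\sH)/\sqrt2$. By unbiasedness, $\trhat=\tr\Omega_n+\sqrt2F$. By Lemma \ref{struct}(ii), it suffices to show that
\[
|Eg(\Pi\eps,F)-Eg(\Pi\eps,Z)|\le C\sqrt\rho
\]
for every continuous $g$ with values in $[0,1]$, where $Z$ is independent of $\eps$. The Stein equation
\[
\partial_xf(y,x)-xf(y,x)=g(y,x)-Eg(y,Z)
\]
has a solution that is continuously differentiable in $x$, with $|f|\le\sqrt{\pi/2}$ and $|\partial_xf|\le2$ \cite[Lemma 2.4]{CGS}.

Let $V=(I-\Pi)\sH\eps$, and split $F=F_1+F_2$, where
\[
\sqrt2F_1=\eps'\Pi\sH\eps-\tr(\Pi\sH),\qquad\sqrt2F_2=\eps'V-\tr\{(I-\Pi)\sH\}.
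\]
Given $\Pi\eps$, the vector $(I-\Pi)\eps$ is standard Gaussian on the range of $I-\Pi$. On that subspace, $V$ has divergence $\tr\{(I-\Pi)\sH\}$ and $F$ has gradient $\sqrt2V$. Gaussian integration by parts therefore gives
\[
E\{F_2f(\Pi\eps,F)\}=E\{\|V\|^2\partial_xf(\Pi\eps,F)\}.
\]
Consequently,
\[
|Eg(\Pi\eps,F)-Eg(\Pi\eps,Z)|\le2E\big|1-\|V\|^2\big|+\sqrt{\pi/2}\,E|F_1|.
\]
By Lemma \ref{struct}(i) and \eqref{qf},
\begin{gather*}
E\|V\|^2=\|\sH\|_F^2-\|\Pi\sH\|_F^2=1+O(\sqrt\rho),\\
\Var(\|V\|^2)\le2\|\sH\|_{op}^2\|\sH\|_F^2\le C\rho,\qquad EF_1^2\le\|\Pi\sH\|_F^2\le C\rho.
\end{gather*}
This proves the first bound. The second follows because $n\Mn=\|\sqrt n\,\xbar\|^2-\trhat$ and $Z$ is symmetric.

(b) Rescale so that $\sigma=1$, and write
\[
n\Mn=\eps'\{\sJ-\sH(T)\}\eps-\eps'\sH(D)\eps.
\]
Both $n\Mn$ and the first term have mean zero. So the second term has mean zero, and its second moment is at most $C_\nu\rho$ by \eqref{qf} and Lemma \ref{est}. By Lemma \ref{struct}, the first term has the form required in Lemma \ref{lind}, with $\max_a\tau_a\le C\sqrt\rho$ and $\sum_a\tau_a\le C$.

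Let $g$ decrease smoothly from $1$ to $0$ over an interval of length $\eta$, with $|g'|\le C/\eta$ and $|g'''|\le C/\eta^3$. We pass to Gaussian innovations and then apply part (a), which gives
\[
|Eg(n\Mn)-Eg(\Qn(0))|\le C_\nu\big(\rho^{1/2}\eta^{-1}+\rho^{1/4}\eta^{-3}+\rho^{1/2}\big).
\]
By \eqref{cw}, the Kolmogorov distance exceeds this bound by at most $C\sqrt\eta$. Take $\eta=\rho^{1/14}$.\qed

\subsection{Proofs of Propositions \ref{var}, \ref{sharp} and \ref{reduce}}

\noindent\textbf{Proposition \ref{var}.} By Lemma \ref{struct}, $|\tr(\sJ\sH)|=|\tr(\sJ\Pi\sH)|\le C\sqrt\rho\,\sigma^2$. Hence $\|\sJ-\sH\|_F^2=\sigma^2\{1+O(\sqrt\rho)\}$. The diagonal of $\sJ-\sH$ is that of $-\sH(D)$, so its squared entries sum to at most $C\rho\kappa^2$. Now apply \eqref{qf}.\qed\medskip

\noindent\textbf{Proposition \ref{sharp}.} Here $\widetilde\Lambda_k=\Lambda_k$ equals $1$ for $1\le|k|\le M$, equals $-1$ for $M<|k|\le2M$, and vanishes otherwise. Thus $\kappa^2=4M/n$ and $\|\sJ\|_F=\Omega_n=2M/n\le\sqrt\rho\,\kappa$.

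Put $Q=(\sJ-\sH)/\kappa$, so that $\tr Q=0$. By Lemma \ref{struct}, $Q$ and $-\sH^\circ/\kappa$ have Frobenius norms $1+O(\sqrt\rho)$ and operator norms $O(\sqrt\rho)$, and they differ by $O(\sqrt\rho)$ in Frobenius norm. Therefore
\[
\tr Q^4=O(\rho),\qquad\tr Q^3=-\kappa^{-3}\tr\{(\sH^\circ)^3\}+O(\rho).
\]
Counting the pairs of each sign gives
\[
\sum_{i+j+k=0}\Lambda_i\Lambda_j\Lambda_k=6\sum_{i,j\ge1}\Lambda_i\Lambda_j\Lambda_{i+j}=6\Big\{3\binom M2-\binom{M+1}2\Big\}=6M(M-2).
\]
It follows that
\[
\tr\{(\sH^\circ)^3\}=n^{-3}\sum_{a,b,e\in\mathcal I}\Lambda_{a-b}\Lambda_{b-e}\Lambda_{e-a}=n^{-3}\{6nM(M-2)+O(M^3)\}.
\]
Hence $-\tr Q^3=\tfrac34(M-2)/\sqrt{nM}+O(\rho)$. For $M\ge3$ the leading term lies between $\sqrt\rho/5$ and $\sqrt\rho$.

For $1\le t\le2$ and small $\rho$, the characteristic function of $n\Mn/\kappa=\eps'Q\eps$ is
\[
\exp\big\{-t^2\tr Q^2-\tfrac43it^3\tr Q^3+O(\rho)\big\}.
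\]
Its imaginary part is at least $c_1\sqrt\rho$ for an absolute constant $c_1>0$. The imaginary part of the characteristic function of $\Qn(0)/\kappa$ is $O(\Omega_n^3/\kappa^3)=O(\rho^{3/2})$. Fix a smooth probability density $\varphi$ supported in $[1,2]$, and let $g(x)=\int\varphi(t)\sin(tx)\,dt$. Then $g$ is a Schwartz function, and for small $\rho$,
\[
\tfrac12c_1\sqrt\rho\le Eg(n\Mn/\kappa)-Eg(\Qn(0)/\kappa)\le\|g'\|_{L^1}\,d_K\{n\Mn,\Qn(0)\}.\tag*{\qed}
\]

\noindent\textbf{Proposition \ref{reduce}.} For $r\in[1,2K]$, at least $L+2-4K$ of the weights equal one. Since $L+2\ge n/(Km)$,
\begin{equation}\label{mass}
Km\sum_iw_i\ \ge\ Km\sum_iw_i^2\ \ge\ n-4K^2m\ \ge\ n/2.
\end{equation}
At $r=1$ the left side of \eqref{ramp} is $n$ and the right side is $mL\le n$. At $r=2K$ the left side is $n/(2K)$, which is at most the right side by \eqref{mass}. Both sides are continuous in $r$, so a smallest solution exists.

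Consecutive $Y_j$ use time intervals separated by $m$ unused observations. Hence the $Y_j$ are independent, and each has mean $\mu$. Let $x_t$, $t\in\mathbb Z$, be the coefficient of $X_t$ in the numerator of $Y_j$. This sequence is constant on consecutive cells of length $m$. For $0\le h\le M$, each cell boundary is straddled by exactly $h$ pairs $(t,t+h)$, and no pair straddles two boundaries. By \eqref{ramp},
\begin{align*}
\sum_tx_tx_{t+h}&=\sum_tx_t^2-\frac12\sum_t(x_{t+h}-x_t)^2\\
&=m\sum_iw_i^2-\frac h2\sum_i(w_{i+1}-w_i)^2=\Big(1-\frac hn\Big)m\sum_iw_i^2.
\end{align*}
Thus the numerator has covariance $m\sum_iw_i^2\,\Omega_n$, which gives the formula for $\Cov(Y_j)$. Finally, $N\le KmL\le n$ by the Cauchy--Schwarz inequality, and $N\ge Km\sum_iw_i\ge n-4K^2m$ by \eqref{mass}.\qed

\subsection{Proof of Theorem \ref{test}}

The following lemma concerns independent vectors and is close to the results of Wang and Xu \cite{WX1,WX2}. We prove the form we need, in which the mean is unrestricted, by Hoeffding's argument \cite{Hoe}. Put
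\[
U(\xi)=K^{-2}\sum_{i\ne j}\xi_i\xi_jY_i'Y_j,
\]
so that $\widehat p$ is the proportion of sign vectors with $U(\xi)\ge U(\one)$.

\begin{lemma}\label{flip}
Let $Y_1,\dots,Y_K$ be independent, with mean $\mu$, covariance $K\Sigma\ne0$ and kurtosis at most $\nu$. Let $\Sigma^*\succeq0$. Along any sequence with $K\to\infty$ and $\|\Sigma^*-\Sigma\|_F=o(\|\Sigma\|_F)$,
\[
P(\widehat p\le\alpha)-\pi(\mu,\Sigma^*)\to0.
\]
The same holds if $\widehat p$ is computed from statistics $U^*(\xi)$ such that
\begin{equation}\label{pert}
\max_\xi E\{U^*(\xi)-U(\xi)\}^2=o\big(\|\Sigma\|_F^2+\|\mu\|^2\|\Sigma\|_F\big).
\end{equation}
\end{lemma}

\pf Rescale so that $\|\Sigma\|_F=1$. Write $Y_j=\mu+\sqrt KZ_j$, and let
\[
U_0(\xi)=K^{-1}\sum_{i\ne j}\xi_i\xi_jZ_i'Z_j,\qquad S_\xi=K^{-1/2}\sum_j\xi_jZ_j.
\]
For each sign vector, $EU_0(\xi)^2\le2$. From now on, let $\xi$ and $\tilde\xi$ be independent uniform sign vectors, independent of the data. Direct calculation gives
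\begin{gather}
E\{U(\xi)-U_0(\xi)\}^2\le2\|\mu\|^4/K^2+4\|\mu\|^2/K,\label{u1}\\
U(\one)=U_0(\one)+(1-1/K)(\|\mu\|^2+2\mu'S_\one).\label{u2}
\end{gather}
It suffices to prove the claim along a further subsequence of any given subsequence. If $\|\mu\|\to\infty$, then $U(\one)/\|\mu\|^2\to1$ and $U(\xi)/\|\mu\|^2\to0$ in probability, so $\widehat p\to0$ in probability. Also $\pi(\mu,\Sigma^*)\to1$ by Chebyshev's inequality.

We may therefore assume that $\|\mu\|$ is bounded, that $\lambda_{\max}(\Sigma)\to\lambda$, and that
\[
\|G_\Sigma\|^2-\tr\Sigma\xrightarrow{\mathcal D}F_0,\qquad\|\mu+G_\Sigma\|^2-\tr\Sigma\xrightarrow{\mathcal D}F_1.
\]
Both limits are continuous by \eqref{cw}. If $\lambda=0$, then $F_0$ is normal. If $\lambda>0$, then $F_0$ is the convolution of the law of $\lambda\chi_1^2$ with another law. In either case its support is an interval, so it has a unique upper $\alpha$-quantile $x_\alpha$.

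The two limits do not change when $\Sigma$ is replaced by $\Sigma^*$. To see this, use a common standard Gaussian vector. The centered quadratic parts then differ by a variable of variance $2\|\Sigma-\Sigma^*\|_F^2$. The linear parts are controlled by $\|\Sigma^{1/2}-\Sigma^{*1/2}\|_{op}^2\le\|\Sigma-\Sigma^*\|_{op}$. Hence $\pi(\mu,\Sigma^*)\to1-F_1(x_\alpha)$.

We next show that
\begin{equation}\label{joint}
U(\one)\xrightarrow{\mathcal D}F_1,\qquad\big(U(\xi),U(\tilde\xi)\big)\xrightarrow{\mathcal D}F_0\otimes F_0.
\end{equation}
Apply Lemma \ref{lind} to $U_0(\one)+2\mu'S_\one$ and, conditionally on the signs, to each fixed linear combination of $U_0(\xi)$ and $U_0(\tilde\xi)$. In both cases $\tau_j=O(1/K)$. In view of \eqref{u1} and \eqref{u2}, we may thus take the $Z_j$ to be Gaussian.

In that case $K^{-1}\sum_j\|Z_j\|^2$ has mean $\tr\Sigma$ and variance $2/K$. So $U_0(\xi)=\|S_\xi\|^2-\tr\Sigma+o_p(1)$, with a remainder that does not depend on the signs. This gives the first limit. Given the signs, we can write $S_{\tilde\xi}=\varrho S_\xi+(1-\varrho^2)^{1/2}G_\Sigma$, where $\varrho=\xi'\tilde\xi/K$ and $G_\Sigma$ is independent of $S_\xi$. Then
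\[
E\big(\|S_{\tilde\xi}\|^2-\|G_\Sigma\|^2\big)^2=4E\varrho^2=4/K,
\]
which gives the second limit.

Let $\widehat F$ be the distribution function of $U(\xi)$ given the data. By \eqref{joint}, $E\widehat F(x)\to F_0(x)$ and $E\widehat F(x)^2\to F_0(x)^2$ for every $x$. Since $F_0$ is continuous, $\sup_x|\widehat F(x)-F_0(x)|\to0$ in probability. Thus $\widehat p=1-F_0(U(\one))+o_p(1)$, and $P(\widehat p\le\alpha)\to1-F_1(x_\alpha)$.

Under \eqref{pert}, each statistic changes by $o_p(1+\|\mu\|)$. This affects neither the case $\|\mu\|\to\infty$ nor \eqref{joint}.\qed\medskip

We now prove the theorem. For Gaussian data under $H_0$, the $Y_j$ are independent and symmetric. Their joint law is invariant under sign changes, so $P(\widehat p\le\alpha)\le\alpha$. This is (a).

For (b), take any sequence of processes in $\mathcal D(M,\nu)$. By Proposition \ref{reduce}, Lemma \ref{flip} applies with $\Sigma=\Omega_n/N$ and $\Sigma^*=\Omega_n/n$. The sequence was arbitrary, so the convergence is uniform. For \eqref{power}, use the scaling in the proof of the lemma, where now $\lambda=0$. If $\|\mu\|\to\infty$, both terms in \eqref{power} tend to one. If $\|\mu\|^2\to s<\infty$, then $\Var(\mu'G_\Sigma)\to0$. Hence $F_0=N(0,2)$ and $F_1=N(s,2)$, and both terms tend to $\Phi(-z_\alpha+s/\sqrt2)$.\qed

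\subsection{Proof of Theorem \ref{lower}}

Let $P_0$ be the law of the sample under \eqref{hard}. Let $P_1$ be its law when $\mu\sim N_p(0,\theta I/n)$ and, given $\mu$, the observations are i.i.d.\ $N_p(\mu,I)$. Under $P_k$ the $p$ coordinate series are independent $N_n(0,R_k)$ vectors, where
\[
R_1=I+\frac\theta n\one\one',\qquad(R_0)_{ts}=1\{t=s\}+\frac\theta n1\{1\le|t-s|\le M\}+O(\theta^2/n).
\]
There are $(n-M)(n-M-1)$ pairs with $|t-s|>M$, and $\theta\to0$. Hence $\|R_1-R_0\|_F=\theta\{1-c+o(1)\}$ and $\|R_0-I\|_{op}\to0$. Put $v=(1-c)d$. The eigenvalues $e_i$ of $R_0^{-1/2}R_1R_0^{-1/2}-I$ then satisfy
\[
\max_i|e_i|\to0,\qquad\frac p2\sum_ie_i^2\to v^2.
\]

Under $P_0$, with independent standard normal $Z_{ij}$,
\[
\log\frac{dP_1}{dP_0}=\frac12\sum_{j=1}^p\sum_{i=1}^n\Big\{\frac{e_i}{1+e_i}Z_{ij}^2-\log(1+e_i)\Big\}.
\]
The mean tends to $-v^2/2$ and the variance to $v^2$. By Lyapunov's theorem the limit law is $N(-v^2/2,v^2)$, which is degenerate if $v=0$. The Neyman--Pearson lemma and Le Cam's third lemma give $\limsup E_{P_1}\psi_n\le\Phi(-z_\alpha+v)$.

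The prior probability of the set $\{\mu:|n\|\mu\|^2/\sqrt{2p}-d|\le p^{-1/4}\}$ tends to one. Choose $\mu_n$ in this set at which the power does not exceed its prior average over the set.\qed

\subsection{Proof of Theorem \ref{missp}}

(a) Let $\widetilde X_t$ be the series truncated at lag $M$, and put $\widetilde\Omega_n=n\Cov(n^{-1}\sum_t\widetilde X_t)$. Since $u_h$ is the Schatten 4-norm of $A_h$, both $\|A_hA_k'\|_F$ and $\|A_h'A_k\|_F$ are at most $u_hu_k$, and $\|A_h\|_{op}\le u_h$. In particular,
\begin{equation}\label{om}
\|\Omega_n-\widetilde\Omega_n\|_F\le\sum_{\max(h,k)>M}u_hu_k\le2\Delta_M.
\end{equation}

Let $W$ be a symmetric $n\times n$ matrix with $|W_{ts}|\le C/n$ whose $h$th diagonal sums to zero for each $0\le h\le M$. We claim that
\begin{equation}\label{trunc}
E\Big\{\sum_{t,s}W_{ts}\big(X_t'X_s-\widetilde X_t'\widetilde X_s\big)\Big\}^2\le C_\nu\big(\Delta_M^2+n\|\mu\|^2\Delta_M\big).
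\end{equation}
The sum has a quadratic part and a linear part in the innovations. The quadratic part has mean $\sum_{|t-s|>M}W_{ts}\tr\Gamma(s-t)$, which is at most $C\Delta_M$ in absolute value. Its matrix is the sum, over $\max(h,k)>M$, of shifted copies of $W\otimes A_h'A_k$. The Frobenius norm of this matrix is at most $2\|W\|_F\Delta_M\le C\Delta_M$, so \eqref{qf} bounds the variance by $C_\nu\Delta_M^2$. The linear part is $2\sum_sc_s\mu'(X_s-\widetilde X_s)$ with $c_s=\sum_tW_{ts}=O(1)$. Its $L^2$ norm is at most
\[
C\sqrt n\|\mu\|\sum_{h>M}u_h\le C\sqrt n\|\mu\|\Delta_M^{1/2}.
\]
This proves \eqref{trunc}.

By Lemma \ref{est}, we may take $W=n^{-1}\one\one'-T-D$. Under $H_0$, truncation therefore changes $n\Mn$ by $o_p(\|\Omega_n\|_F)$. By \eqref{om}, the same is true of $\Qn(0)$ when both versions are built from a common Gaussian vector. Theorem \ref{main}(b) for $\widetilde X$, together with \eqref{cw}, gives the claim about $d_K$.

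Next, $NU(\xi)=\sum W_{ts}X_t'X_s$ for a symmetric matrix $W$ that vanishes on $|t-s|\le M$. By \eqref{mass}, its entries are at most $N(Km\sum_iw_i)^{-2}\le4/n$ in absolute value. Apply Lemma \ref{flip} to the vectors \eqref{Y} formed from $\widetilde X$, with $\Sigma=\widetilde\Omega_n/N$, $\Sigma^*=\Omega_n/n$ and $U^*$ computed from $X$. Its conditions hold by \eqref{om} and \eqref{trunc}.

(b) The $Y_j$ are identically distributed and depend on time intervals more than $m$ apart. By induction from the definition of $\beta$-mixing, their joint law is within $(K-1)\beta_{\rm mix}(m)$ in total variation of the product of its marginals. Apply Lemma \ref{flip} to the product law, with $\Sigma^*=\Sigma=\Cov(Y_1)/K$.\qed

\begin{thebibliography}{99}
\bibitem{APR} Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. \emph{J. Multivariate Anal.} 153, 136--155. Preprint arXiv:1411.3390 (2014).
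\bibitem{BS} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.
\bibitem{CRS} Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\bibitem{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem{CGS} Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\bibitem{CQ} Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.
\bibitem{Cho} Cho, S., Lim, J., Ayyala, D. N., Park, J. and Roy, A. (2019). Note on mean vector testing for high-dimensional dependent observations. arXiv:1904.09344.
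\bibitem{Hoe} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\bibitem{HWF} Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.
\bibitem{IM} Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\bibitem{LGS} Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.
\bibitem{MOO} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\bibitem{PP} Paparoditis, E. and Politis, D. N. (2001). Tapered block bootstrap. \emph{Biometrika} 88, 1105--1119.
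\bibitem{PS} Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. \emph{Ann. Statist.} 20, 971--1001.
\bibitem{Pim} Pimentel, L. P. R. (2022). Integration by parts and the KPZ two-point function. \emph{Ann. Probab.} 50, 1755--1780.
\bibitem{Rot} Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.
\bibitem{Tud} Tudor, C. A. (2023). Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.
\bibitem{WHF} Wang, J., Huang, X. and Feng, L. (2026). Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.
\bibitem{WS} Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.
\bibitem{WX1} Wang, R. and Xu, X. (2019). A feasible high dimensional randomization test for the mean vector. \emph{J. Statist. Plann. Inference} 199, 160--178.
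\bibitem{WX2} Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109, 1117--1132.
\bibitem{XZW} Xu, M., Zhang, D. and Wu, W. B. (2019). Pearson's chi-squared statistics: approximation theory and beyond. \emph{Biometrika} 106, 716--723.
\bibitem{ZCQ} Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. \emph{Statist. Sinica} 35, 171--201.
\bibitem{Zh} Zhang, Y. (2025). ANOVA for high-dimensional non-stationary time series. arXiv:2509.09079.
\end{thebibliography}

\end{document}
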